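# Identifiability of mixed membership models with weighted responses, and a counterexample to the Hu–Schennach theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weighted Grade of Membership (WGoM) model prescribes the conditional mean of each response and leaves its distribution free. We determine what a fixed number $J$ of items can reveal about this model when subjects are unlimited. The standard hypothesis for such questions is completeness of the response distributions. For nondegenerate memberships, we show that completeness identifies the number $K$ of latent classes and, if $J\ge K+1$, the affine span of the class profiles. Our main theorem says that it guarantees nothing further. Under a generic condition on the memberships, two models with the same span can be confounded by complete, analytic response distributions exactly when they are confounded by binary responses. The item parameters are therefore not identifiable for any $J$. For $K=2$ this contradicts the identification theorem of Hu and Schennach (2008) as stated, and we prove that the failure is typical in the sense of Baire. Identification is restored when the powers of the mean have unbiased estimators, as they do for Normal, Uniform, Poisson and Exponential responses.

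## 1 Introduction

Surveys, psychological tests and rating platforms produce an $N\times J$ matrix $R$, whose entry $R(i,j)$ is the response of subject $i$ to item $j$. Subjects are usually easy to add and items are not. The anxiety scale analysed by Qing [1], for instance, has $N=5401$ and $J=50$.

The Grade of Membership (GoM) model [2] describes such data by $K$ latent classes, among which each subject divides a unit of membership. Qing's WGoM model [1] keeps the mean structure of GoM and allows an arbitrary response distribution, so that responses may be continuous or negative. The identifiability results in [1, 3, 4] recover the parameters from the conditional expectation of $R$. That matrix cannot be learned when $J$ is fixed, and the error bounds of [1] do not then tend to zero.

For a fixed questionnaire, the relevant question is whether the distribution of one row of $R$ determines the parameters. This is known for a variant of GoM with Dirichlet memberships [5]. With unrestricted memberships, categorical responses yield a subspace and finitely many moments [6], since a row has only finitely many possible values. See [7] for approximate identification in related binary models.

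Weighted responses remove this obstacle. A continuous response can be *complete*, meaning that different distributions of its conditional mean produce different distributions of the response. Three conditionally independent measurements identify a finite mixture with linearly independent components [8], and repeated measurements identify a signal in additive noise [9]. The theorem of Hu and Schennach [10] asserts the analogous result for a continuous latent variable with arbitrary complete measurements. It is a basic tool in the analysis of measurement error and latent skills [11]. One would thus expect a few complete items to identify WGoM. We show that they do not, and we find what they do identify.

- The number of classes is identified and can be estimated consistently with $J$ fixed. This supplies, for complete responses, a guarantee of the kind asked for in [1]. The affine span of the profiles is identified from $K+1$ items, and $K$ items do not suffice (Theorem 1, Corollary 1).
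- We give a necessary and sufficient condition for two parameter values to be confounded by complete responses. It shows that no finite questionnaire identifies the item parameters (Theorem 2, Corollary 1).
- The Hu–Schennach theorem fails for three measurements and for every larger number. The failure occurs for a residual set of measurement distributions (Corollary 2, Theorem 3).
- An additional condition on the true response distributions restores identification, both in WGoM and in the Hu–Schennach setting (Theorem 4, Proposition 2).

The proof of Theorem 2 is a back-and-forth construction, related to the homogeneous tensor spaces of Harman and Snowden [12]. Theorem 3 combines rapid oscillation with Baire category, as in convex integration [13]. Our estimator of $K$ adapts cumulative slicing [14]. The positive results use the row-deletion condition of Anderson and Rubin [15], the multiplication-operator idea of [10], and functions akin to the bridge functions of [16].

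### 1.1 Notation and organization

Write $[J]=\{1,\dots,J\}$. For $x\in\mathbb R^J$, the vector $x_S$ keeps the coordinates in $S$ and $x_{-j}$ deletes coordinate $j$. A prime on a vector denotes its transpose. $P_n$ is the Legendre polynomial of degree $n$, so $|P_n|\le1$ on $[-1,1]$. A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. Tildes mark the objects of a second model.

Section 2 defines the model and Section 3 treats the number of classes. Section 4 contains the main results and Section 5 concludes. All proofs are in the Appendix.

## 2 The WGoM model with random memberships

A *design* is a pair $(\Theta,G)$, where $\Theta\in\mathbb R^{J\times K}$ is the item parameter matrix and $G$ is a distribution on the probability simplex in $\mathbb R^K$. Designs are always assumed to satisfy the following condition.

**Condition 1.** We have $2\le K\le J$, the columns of $\Theta$ are affinely independent, and no row of $\Theta$ is constant. The support of $G$ contains every vertex of the simplex.

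The last requirement is the population form of the pure subject condition. A *response family* on a compact set $I\subset\mathbb R$ is a Markov kernel $F(dx\mid t)$, $t\in I$, such that
$$\sup_{t\in I}\int|x|\,F(dx\mid t)<\infty,\qquad \int x\,F(dx\mid t)=t .$$

**Definition 1.** Let $\mathcal F=(F_1,\dots,F_J)$ be response families. Under $WGoM(G,\Theta,\mathcal F)$, the rows of $R$ are independent copies of a vector $X$ generated as follows. Draw $\pi\sim G$ and set $\mu=\Theta\pi$. Given $\mu$, draw $X_j\sim F_j(\cdot\mid\mu_j)$ independently for $j\in[J]$.

The columns of $\Theta$ are the extreme points of the convex hull of the support of $\mu$. Knowing the law of $\mu$ is thus the same as knowing $(K,\Theta,G)$ up to a permutation of the classes. The *profile space* $V$ is the affine span of the columns of $\Theta$, and $V_{-j}=\{v_{-j}:v\in V\}$.

Whatever $\mathcal F$ is, the law of $X$ determines the *multilinear moments*
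$$\mathbb E\prod_{j\in S}\mu_j=\mathbb E\prod_{j\in S}X_j,\qquad S\subseteq[J].\tag{1}$$
A response family with two given values is unique and is affine in $t$ [1, Theorem 1]. For binary responses, the law of $X$ is therefore equivalent to (1).

**Definition 2.** A Markov kernel $F$ is *complete* if the only finite signed measure $\lambda$ with $\int F(\cdot\mid t)\lambda(dt)=0$ is $\lambda=0$. A model in which $X$ has a continuous positive density on a cube is *pairwise complete* if the conditional law of $X_j$ given $X_i$ is a complete kernel for all $i\ne j$.

**Remark 1.** In [1] one family serves all items. Our counterexamples can be put in that form. They are bounded, so adding a suitable constant to each item makes the $J$ ranges of means disjoint, and likewise the $J$ ranges of responses. The shifted families are then the pieces of a single complete family. For generic shifts the item parameter matrices also have rank $K$.

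**Definition 3.** A design is *regular* if, for every $j$, each polynomial $p$ with $\mathbb E(p(\mu)\mid\mu_j)=0$ vanishes on $V$. It is *nondegenerate* if this holds for polynomials of degree at most one.

**Lemma 1.**

(a) Suppose that $G$ consists of an atom at each vertex and an absolutely continuous part, and that each row of $\Theta$ has distinct entries. Then the design is nondegenerate.

(b) If $K=2$, every design is nondegenerate, and it is regular when $G$ has infinite support.

(c) Let $\mathcal B$ be a closed ball in the interior of the simplex. Let $\mathcal H$ be the Banach space of continuous functions on $\mathcal B$ orthogonal to all polynomials of degree at most $J$. For every design there is a residual set of $h\in\mathcal H$ such that $(\Theta,G+h\,d\pi)$ is regular whenever $G+h\,d\pi\ge0$.

Regularity is thus generic. For $K\ge3$ it does exclude some special distributions, including the uniform one.

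## 3 An algorithm for the number of latent classes

### 3.1 The oracle case

Suppose that the law of $X$ is known. One complete item is enough to test every affine relation among the means of the other items.

**Theorem 1.** Among nondegenerate designs with complete response families, the law of $X$ determines $V_{-1},\dots,V_{-J}$ and
$$K=1+\max_j\dim V_{-j}.$$
If $J\ge K+1$, it also determines $V$.

By comparison, identifying the profile space from covariances alone is subject to the Ledermann bound [17], which requires about $K+\sqrt{2K}$ items.

### 3.2 The real case

Let $\varphi$ be the standard normal density.

**Algorithm 1.** *Input:* $R$. *Output:* $\hat K$.

1. For $j\in[J]$ and $t\in\mathbb R$, let $\hat c_j(t)$ be the sample covariance between $X_{-j}$ and $1\{X_j\le t\}$.
2. Compute $\hat\Gamma_j=\int\hat c_j(t)\hat c_j(t)'\varphi(t)\,dt$.
3. Let $\hat r_j$ be the number of eigenvalues of $\hat\Gamma_j$ above $N^{-1/4}$, and return $\hat K=1+\max_j\hat r_j$.

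Each $\hat c_j$ is a step function, so for $N\ge J$ the cost is $O(NJ^3+NJ\log N)$.

**Proposition 1.** Suppose that the design is nondegenerate, the families are complete and $\mathbb E\|X\|^2<\infty$. Then $\mathbb P(\hat K=K)\to1$ as $N\to\infty$ with $J$ fixed.

## 4 Theoretical results

### 4.1 What completeness identifies

We now have two identified objects, the multilinear moments and the spaces $V_{-j}$. Completeness guarantees no others.

**Theorem 2 (Main result).** Let $(\Theta,G)$ and $(\tilde\Theta,\tilde G)$ be regular designs with $J$ items. The following are equivalent.

(a) There are complete response families $\mathcal F$ and $\tilde{\mathcal F}$ under which the two designs give the same law of $X$.

(b) The designs have the same multilinear moments, and $V_{-j}=\tilde V_{-j}$ for all $j$.

When (b) holds, the families can be chosen to have densities $p_j(x\mid t)$ and $\tilde p_j(x\mid t)$ on a common interval $[-L,L]$, which lie between $1/(8L)$ and $1/L$ and extend to entire functions of $(x,t)$. Both models can at the same time be made pairwise complete.

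**Corollary 1.** Let $(\Theta,G)$ be regular, and suppose that $G$ dominates a positive multiple of Lebesgue measure on a closed ball $\mathcal B$ in the interior of the simplex. Let $\tilde\Theta$ be sufficiently close to $\Theta$, and assume one of the following.

(a) $\tilde V=V$.

(b) $J=K$, the equation of the hyperplane $V$ involves every coordinate, and $\mathbb E\mu\in\tilde V$.

Then there is a $\tilde G$, differing from $G$ only by a density on $\mathcal B$, such that $(\tilde\Theta,\tilde G)$ is regular and the two designs are confounded as in Theorem 2.

By (a), the item parameters are not identifiable for any $J$ and $K$, even when each class has a known positive proportion of pure subjects. No estimator of $\Theta$ is consistent, as $N\to\infty$, for all complete response families. By (b), the bound $J\ge K+1$ in Theorem 1 is sharp.

### 4.2 The Hu–Schennach theorem

Hu and Schennach [10] consider a latent variable $z$, a measurement $X_1$, an outcome $X_2$ and an instrument $X_3$. Their assumptions are the following.

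- **(H1)** The joint density, and all marginal and conditional densities, are bounded.
- **(H2)** $X_1,X_2,X_3$ are independent given $z$.
- **(H3)** The kernels from $z$ to $X_1$ and from $X_1$ to $X_3$ are injective on $L^1$.
- **(H4)** Distinct values of $z$ give distinct laws of $X_2$.
- **(H5)** A known functional of the law of $X_1$ given $z$, such as the mean, equals $z$.

Their Theorem 1 asserts that the law of $(X_1,X_2,X_3)$ then determines the conditional densities of $X_1$ given $z$, of $X_2$ given $z$, and of $z$ given $X_3$. In particular it would determine the law of $z$.

**Corollary 2.** Let $J\ge3$. Let $g$ and $\tilde g$ be positive continuous densities on $[-1,1]$ with the same first $J$ moments. There are two models with $J$ conditionally independent measurements, one with $z\sim g$ and one with $z\sim\tilde g$, that have the same observable law. Both satisfy (H1)–(H5), have complete kernels, are pairwise complete, and have $\mathbb E(X_j\mid z)=z$ for every $j$.

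If $\mathbb E(X_j\mid z)=z$ is required only for $j=1$, it is enough that $g$ and $\tilde g$ have the same mean.

For $J=3$ one may take $g=\frac12$ and $\tilde g=\frac12+\frac14P_4$. The second statement shows that (H1)–(H5) do not identify even the variance of $z$.

**Remark 2.** The argument of [10] expresses an observable operator as $A\Delta A^{-1}$, where $\Delta$ is a multiplication operator, and appeals to the uniqueness of spectral decompositions. Injectivity of $A$ does not make this operator or its spectral projections bounded, and the uniqueness theorem needs that boundedness. The difficulty is absent when $z$ takes finitely many values.

### 4.3 The failure is typical

The families in Theorem 2 are specially constructed. For two classes we can show that the same failure occurs for generic families.

When $K=2$, an affine recoding of each item makes all the $\mu_j$ equal to one variable $z$. Let $\nu$ be its law, supported in $I=[-T,T]$. The item parameters are the two endpoints of the support of $\nu$.

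Fix $L>3T$. Let $\mathcal X$ be the separable Banach space of arrays $a=(a_{j,n})_{j\in[J],\,n\ge2}$ for which each map $t\mapsto(a_{j,n}(t))_n$ is continuous from $I$ to $\ell^1$. Its norm is $\|a\|=\max_j\sup_t\sum_{n\ge 2}|a_{j,n}(t)|$. Set $a_{j,0}=1$ and $a_{j,1}(t)=3t/L$, and define
$$p_j(x\mid t)=\frac1{2L}\sum_{n\ge0}a_{j,n}(t)P_n(x/L),\qquad |x|\le L.\tag{2}$$
Each $p_j(\cdot\mid t)$ has integral one and mean $t$. Let $\mathcal X_+$ be the open set on which all the $p_j$ are strictly positive. It includes all response families with smooth positive densities on $[-L,L]\times I$.

**Theorem 3.** Let $\nu,\nu_1,\nu_2,\dots$ be laws on $I$ with the same first $J$ moments, and let $\nu_r\to\nu$ weakly. Suppose that they all coincide on an open interval $B\subset I$, where they are given by a positive density. Then the following holds for every $a$ in a residual subset of $\mathcal X_+$.

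For all large $r$ there is an $\tilde a\in\mathcal X_+$ such that $(\nu_r,\tilde a)$ and $(\nu,a)$ give the same law of $X$. Both models have complete families and are pairwise complete.

Suitable sequences exist whenever $\nu$ has a positive continuous density on some interval. Take disjoint intervals $B$ and $B_1$ well inside it. Clip $z$ at distance $1/r$ inside the two endpoints of its support, and restore the first $J$ moments by adding a small signed density on $B_1$. This changes the item parameters. Alternatively, add $h/r$ to the density, where $h\ne0$ is continuous, supported in $B_1$ and orthogonal to polynomials of degree at most $J$. If $\nu$ has a positive continuous density on $I$, this second choice preserves (H1)–(H5).

### 4.4 A condition that restores identification

Call a response family *estimable* if for every $n\ge0$ there is a function $h_n$ such that
$$\sup_t\int|h_n(x)|\,F(dx\mid t)<\infty,\qquad\int h_n(x)\,F(dx\mid t)=t^n .$$
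An estimable family is complete, because a compactly supported signed measure is determined by its moments.

**Condition 2.** For each $j$ there are disjoint sets $S_1,S_2\subseteq[J]\setminus\{j\}$ such that, on $V$, the coordinate $\mu_j$ is an affine function of $\mu_{S_1}$ and also of $\mu_{S_2}$.

This holds for almost every $\Theta$ when $J\ge2K-1$.

**Theorem 4.** Suppose that a nondegenerate design satisfies Condition 2 and has estimable response families. Let a second nondegenerate design, with arbitrary complete families, give the same law of $X$. Then the designs agree up to a permutation of the classes, and $F_j(\cdot\mid\mu_j)=\tilde F_j(\cdot\mid\mu_j)$ almost surely for every $j$.

Estimability is required only of the true model, and its families need not be known. The theorem covers each instance in [1] that takes infinitely many values.

**Instance 1.** For $\mathrm{Normal}(t,\sigma^2)$, take $h_n(x)=\sigma^n\mathrm{He}_n(x/\sigma)$, where $\mathrm{He}_n$ is the monic Hermite polynomial.

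**Instance 2.** For $\mathrm{Uniform}(0,2t)$, take $h_n(x)=(n+1)(x/2)^n$.

**Instance 3.** For $\mathrm{Poisson}(t)$, take $h_n(x)=x(x-1)\cdots(x-n+1)$.

**Instance 4.** For the Exponential distribution with mean $t$, take $h_n(x)=x^n/n!$.

The same idea gives a valid version of the Hu–Schennach theorem.

**Proposition 2.** Consider two models with real variables that satisfy (H2), (H4) and $\mathbb E(X_1\mid z)=z$, and in which the kernel from $z$ to $X_3$ is complete. Suppose that, in the first model, every finite product $\prod_r\mathbb P(X_2\le y_r\mid z)$ equals $\mathbb E(h(X_1)\mid z)$ for some integrable $h(X_1)$. If the observable laws agree, so do the laws of $(X_1,X_2,X_3,z)$.

## 5 Conclusion

Complete weighted responses reveal the number of latent classes, and $K+1$ of them reveal the profile space. Beyond that they guarantee only what binary responses give. Identifying the item parameters requires more than completeness, and exact unbiased estimation of the powers of the mean is enough. Results that rely on [10] may remain true because of additional structure in their models, but (H1)–(H5) alone do not establish them.

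Three questions remain open. Theorem 3 is proved only for two classes. Theorem 2 does not cover designs that are not regular. We also do not know whether the $2K-1$ items of Theorem 4 can be reduced to $K+1$.

## Appendix A Proofs

### A.1 Proof of Lemma 1

(a) The event $\{\mu_j=\Theta(j,k)\}$ has positive probability, and on it $\pi$ is almost surely the $k$-th vertex. If $\mathbb E(p(\mu)\mid\mu_j)=0$, then $p$ vanishes at each column of $\Theta$. An affine $p$ therefore vanishes on $V$.

(b) Here $\mu_j$ determines $\mu$, so $p$ vanishes on the support of $\mu$. This support contains at least two points of the line $V$, and infinitely many in the second case.

(c) Fix $j$ and $d$. Let $p_1,\dots,p_M$ be a basis of the polynomial functions on $V$ of degree at most $d$, viewed as functions of $\pi$. Choose interior points $\pi^1,\dots,\pi^M$ of $\mathcal B$ such that the matrix $(p_k(\pi^r))$ is invertible and the numbers $\mu_j(\pi^r)$ are distinct. Almost every choice works.

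Take a closed ball $\mathcal B_1\subset\mathcal B$ on which $\mu_j$ avoids these numbers. Take continuous functions $\phi_r$ that vanish on $\mu_j(\mathcal B_1)$ and satisfy $\phi_r(\mu_j(\pi^s))=1\{r=s\}$. Define
$$D(h)=\det\Big(\int p_k\,\phi_r(\mu_j)\,(dG+h\,d\pi)\Big)_{k,r}.$$
If $D(h)\ne0$, the requirement of Definition 3 holds for item $j$ and degrees at most $d$.

Let $h_1\in\mathcal H$ be a sum of narrow bumps of unit mass at the points $\pi^r$, plus a function supported in $\mathcal B_1$ that cancels their moments up to degree $J$. The matrix $(\int p_k\phi_r(\mu_j)h_1\,d\pi)$ is close to $(p_k(\pi^r))$ and hence invertible. For every $h$, the polynomial $s\mapsto D(h+sh_1)$ therefore has a nonzero leading coefficient. So $\{D\neq0\}$ is open and dense in $\mathcal H$. Intersect these sets over $j$ and $d$. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

For an affine function $\ell$ and a Borel set $A$, conditional independence gives
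$$\mathbb E\big[\ell(X_{-j})1\{X_j\in A\}\big]=\mathbb E\big[\ell(\mu_{-j})F_j(A\mid\mu_j)\big].\tag{3}$$
By completeness, (3) vanishes for all $A$ exactly when $\mathbb E(\ell(\mu_{-j})\mid\mu_j)=0$. By nondegeneracy, this happens exactly when $\ell$ vanishes on $V_{-j}$. So the law of $X$ determines $V_{-j}$.

Since $\dim V=K-1<J$, some coordinate axis is not parallel to $V$. Deleting that coordinate is injective on $V$, which gives the formula for $K$.

Now let $J\ge K+1$. The space $W$ of affine functions vanishing on $V$ has dimension at least two. Its subspace $W_j$ of functions not involving coordinate $j$ has codimension at most one and is determined by $V_{-j}$. If $\sum_jW_j\ne W$, all the $W_j$ equal one nonzero subspace. Its elements are constant functions vanishing on $V$, a contradiction. Hence $W=\sum_jW_j$, and $V$ is determined. This proves Theorem 1.

For Proposition 1, let $c_j$ and $\Gamma_j$ be the population versions of $\hat c_j$ and $\hat\Gamma_j$. By right continuity, $b'\Gamma_jb=0$ exactly when $b'c_j(t)=0$ for all $t$. By (3) with $\ell(x)=b'(x-\mathbb EX_{-j})$, this means that $b'x$ is constant on $V_{-j}$. Thus $\operatorname{rank}\Gamma_j=\dim V_{-j}$.

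Finite variances give $\sup_t\mathbb E\|\hat c_j(t)-c_j(t)\|^2=O(1/N)$. The Cauchy–Schwarz inequality then gives $\|\hat\Gamma_j-\Gamma_j\|=O_P(N^{-1/2})$, and Weyl's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

Equation (1) and Theorem 1 show that (a) implies (b). Assume (b), and let $I=[-T,T]$ contain all entries of $\Theta$ and $\tilde\Theta$.

**Lemma 2.** There are univariate polynomials $f_{j,n}$ and $\tilde f_{j,n}$, for $j\in[J]$ and $n\ge0$, with the following properties. Each of the $2J$ sequences begins with $1,t$, has strictly increasing degrees, and is dense in $C(I)$. Moreover,
$$\mathbb E\prod_jf_{j,n_j}(\mu_j)=\tilde{\mathbb E}\prod_j\tilde f_{j,n_j}(\mu_j)\qquad\text{for all }n_1,\dots,n_J.\tag{4}$$

*Proof.* At each stage, item $j$ has a finite list of pairs $(f_{j,n},\tilde f_{j,n})$. For an array $c$ indexed by the current lists, put
$$u_c=\sum_{\mathbf n}c_{\mathbf n}\prod_jf_{j,n_j}(\mu_j),\qquad \tilde u_c=\sum_{\mathbf n}c_{\mathbf n}\prod_j\tilde f_{j,n_j}(\mu_j).$$
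We regard these as polynomial functions on $V$ and $\tilde V$. Say that $c$ *omits* $j$ if $c_{\mathbf n}=0$ whenever $n_j\ne0$. We maintain two properties.

(i) $\mathbb Eu_c=\tilde{\mathbb E}\tilde u_c$ for all $c$.

(ii) If $c$ omits some item, then $u_c=0$ if and only if $\tilde u_c=0$.

Start each list with $(1,1)$ and $(t,t)$. Then (i) is the equality of the multilinear moments, and (ii) follows from $V_{-j}=\tilde V_{-j}$.

*Adding a pair.* Let an item $j$, a target $\phi\in C(I)$ and a tolerance $\delta>0$ be given. Let $d$ bound the total degrees of all current products in both models. Choose a polynomial $f$ with $\deg f>d$ and $\|f-\phi\|_\infty<\delta$.

Consider the finite-dimensional space $\tilde U=\{\tilde u_c: c\text{ omits }j\}$. By (ii), the formula
$$\Lambda(\tilde u_c)=\mathbb E[f(\mu_j)u_c]$$
defines a linear functional on $\tilde U$.

As $q$ ranges over polynomials, the functionals $\tilde u\mapsto\tilde{\mathbb E}[q(\mu_j)\tilde u]$ form a subspace of the dual of $\tilde U$. If they all vanish at $\tilde u$, then $\tilde{\mathbb E}(\tilde u\mid\mu_j)=0$ by the Weierstrass theorem, and $\tilde u=0$ by regularity. They therefore form the whole dual, and some polynomial $\tilde f$ represents $\Lambda$. The representing polynomials form an affine space of finite codimension, so we may take $\deg\tilde f>d$.

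Append $(f,\tilde f)$ to list $j$. Property (i) persists by the choice of $\tilde f$.

To check (ii), let $c$ omit item $i$. If $i=j$, then $c$ involves only old pairs. Otherwise
$$u_c=u_{c^0}+f(\mu_j)u_{c^1},\qquad\tilde u_c=\tilde u_{c^0}+\tilde f(\mu_j)\tilde u_{c^1},$$
where $c^0$ and $c^1$ involve only old pairs and both omit $i$. Since $\mu_j$ is not constant on $V$, the polynomial $f(\mu_j)$ has degree greater than $d$ on $V$, while $u_{c^0}$ has degree at most $d$. Hence $u_c=0$ exactly when $u_{c^0}=u_{c^1}=0$. The same holds in the second model, so (ii) persists.

*The schedule.* Properties (i) and (ii) are symmetric in the two models, so the step may also be taken with their roles exchanged. Run through all combinations of an item, a model, a target polynomial with rational coefficients, and a tolerance $1/k$. Each resulting sequence is dense, and (i) gives (4). ∎

**The response families.** Set $L=6T$, $\varepsilon_0=1$ and $\varepsilon_1=3/L$. For $|x|\le L$ and $t\in I$, define
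$$p_j(x\mid t)=\frac1{2L}\sum_{n\ge0}\varepsilon_nf_{j,n}(t)P_n(x/L).$$
Define $\tilde p_j$ with $\tilde f_{j,n}$ and the same weights. For $n\ge2$, take $\varepsilon_n>0$ so small that in all $2J$ sums the $n$-th term has modulus at most $2^{-n-1}$ for complex $|x|,|t|\le\max(n,L)$. A further upper bound on $\varepsilon_n$ is imposed below.

The sums are entire. On $[-L,L]\times I$, the term $n=1$ has modulus at most $1/2$ and the later terms total at most $1/4$. This gives the stated bounds. By orthogonality, $p_j(\cdot\mid t)$ has integral one and mean $t$.

The density of $X$ is the uniformly convergent series
$$(2L)^{-J}\sum_{\mathbf n}\Big(\mathbb E\prod_jf_{j,n_j}(\mu_j)\Big)\prod_j\varepsilon_{n_j}P_{n_j}(x_j/L).$$
By (4), it is the same in both models.

If $\int p_j(\cdot\mid t)\lambda(dt)=0$, integration against $P_n(x/L)$ gives $\int f_{j,n}\,d\lambda=0$ for all $n$. Density in $C(I)$ gives $\lambda=0$. So $p_j$ is complete, and so is $\tilde p_j$.

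**Pairwise completeness.** For $i\ne j$, put $\|q\|_{ij}=\mathbb E|\mathbb E(q(\mu_i)\mid\mu_j)|$. This seminorm on $C(I)$ is at most $\|q\|_\infty$, and regularity makes it a norm on polynomials. The $f_{i,m}$ are linearly independent. Hence there are decreasing $\delta_n>0$ such that
$$\Big\|\sum_{m\le n}b_mf_{i,m}\Big\|_{ij}\ge\delta_n\max_{m\le n}|b_m|\tag{5}$$
for all $b$ and all $i\ne j$, in both models. For $m\ge2$, require also that $\varepsilon_m\|f_{i,m}\|_\infty\le2^{-m}\delta_m$ for all $i$, in both models.

Suppose that the kernel from $X_i$ to $X_j$ annihilates a finite signed measure. Divide that measure by the density of $X_i$ to obtain a finite signed measure $\gamma$. Put
$$b_m=\int P_m(x/L)\,\gamma(dx),\qquad\psi=\sum_m\varepsilon_mb_mf_{i,m}.$$
Then $\mathbb E[\psi(\mu_i)p_j(\cdot\mid\mu_j)]=0$, so $\|\psi\|_{ij}=0$ by completeness of $p_j$.

We have $|b_m|\le\|\gamma\|$, the total variation norm. For $n\ge1$, the terms of $\psi$ beyond index $n$ therefore total at most $2^{-n}\delta_n\|\gamma\|$. Now (5) gives $\max_{m\le n}|\varepsilon_mb_m|\le2^{-n}\|\gamma\|$. Letting $n\to\infty$ shows that every $b_m$ is zero, so $\gamma=0$. The second model is treated identically. ∎

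### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* In the space of multilinear polynomials on $\mathbb R^J$, choose a complement $\mathcal P$ of those that vanish on $V$, with basis $p_1=1,p_2,\dots,p_M$. We seek $q(\pi)=\sum_k\beta_kp_k(\tilde\Theta\pi)$ such that
$$\int_{\mathcal B}p_k(\tilde\Theta\pi)q(\pi)\,d\pi=\int\big(p_k(\Theta\pi)-p_k(\tilde\Theta\pi)\big)\,dG,\qquad k\le M.$$
The Gram matrix of this system is continuous in $\tilde\Theta$ and invertible at $\Theta$. The right side tends to zero as $\tilde\Theta\to\Theta$. So $q$ exists and is uniformly small.

By Lemma 1(c), there is a small $h\in\mathcal H$ such that $\tilde G=G+(q+h)1_{\mathcal B}\,d\pi$ is a probability distribution and $(\tilde\Theta,\tilde G)$ is regular. The two designs give the same expectation to every element of $\mathcal P$.

In case (a), the polynomials vanishing on $V$ have expectation zero under both designs. Theorem 2(b) follows.

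In case (b), write $V=\{\ell=0\}$ and $\tilde V=\{\tilde\ell=0\}$, with $\tilde\ell$ close to $\ell$. A polynomial vanishing on $V$ is divisible by $\ell$. If it is multilinear, the quotient is constant, because $\ell$ involves every variable. So $\mathcal P$ has codimension one, and $\mathcal P$ and $\tilde\ell$ span the multilinear polynomials. Both designs give $\tilde\ell$ expectation zero, since $\mathbb E\mu\in\tilde V$. Finally, $V_{-j}=\tilde V_{-j}=\mathbb R^{J-1}$. ∎

*Corollary 2.* Take $K=2$ and let every row of $\Theta=\tilde\Theta$ be $(-1,1)$, so that $\mu_j=z$. The multilinear moments are the first $J$ moments of $z$, and Lemma 1(b) gives regularity. Apply Theorem 2.

The joint densities of $(X,z)$ are bounded above and below on a compact box, which gives (H1). Properties (H2) and (H5) hold by construction. Completeness and pairwise completeness give (H3). Completeness applied to a difference of point masses gives (H4).

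For the second statement, start the lists of the items $j\ge2$ in Lemma 2 with $(1,1)$ alone. Property (i) then requires only equal means, and (ii) is immediate. For these items, take the weight of index $1$ small enough that its term is at most $1/2$ in both models. The rest of the proof is unchanged. ∎

### A.5 Proof of Theorem 3

Let $\mathcal Y$ be the $\ell^1$ space indexed by triples $(S,\mathbf n,m)$, where $\emptyset\ne S\subseteq[J]$, $\mathbf n\in\{2,3,\dots\}^S$ and $0\le m\le J-|S|$. Define
$$\Psi(t,b)_{S,\mathbf n,m}=t^m\prod_{j\in S}b_{j,n_j},\qquad\Phi(a)=\int\Psi(t,a(t))\,\nu(dt).$$
Define $\Phi_r$ in the same way with $\nu_r$. The integrand is a continuous $\mathcal Y$-valued function of $t$, and $\Phi,\Phi_r:\mathcal X\to\mathcal Y$ are continuous. Expanding (2) shows that the law of $X$ is determined by $\Phi(a)$ and the first $J$ moments of $\nu$. It is therefore enough to solve $\Phi_r(\tilde a)=\Phi(a)$ with the required completeness properties.

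**Lemma 3.** Let $a\in\mathcal X$ and $0<\eta\le1$. The closure $\mathcal K$ of
$$\{\Phi(a+u)-\Phi(a):\ \|u\|\le\eta,\ u=0\text{ outside }B\}$$
contains a ball centred at $0$. The set $\mathcal K$ is unchanged if $\Phi$ is replaced by $\Phi_r$.

*Proof.* The last claim holds because the laws agree on $B$.

We first show that $\mathcal K$ is convex. Let $u$ and $v$ be admissible perturbations. Let $\chi_k:I\to[0,1]$ be a square wave of period $1/k$ and mean $1/2$, made continuous on a set whose Lebesgue measure tends to zero. Then $u_k=\chi_ku+(1-\chi_k)v$ is admissible. Outside a set whose $\nu$-measure tends to zero,
$$\Psi(t,a+u_k)=\chi_k\Psi(t,a+u)+(1-\chi_k)\Psi(t,a+v).$$
A continuous function from $I$ to $\ell^1$ is uniformly approximated by finitely many of its coordinates. Since $\chi_k\to1/2$ weak-* in $L^\infty$ and $\nu$ has a density on $B$, we obtain
$$\Phi(a+u_k)\to\tfrac12\Phi(a+u)+\tfrac12\Phi(a+v).$$
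So $\mathcal K$ is closed under midpoints. Being closed, it is convex.

Next choose continuous $q_0,\dots,q_J$, compactly supported in $B$, with $|q_m|\le1$ and
$$\int t^{k}q_m\,d\nu=c\,1\{k=m\},\qquad 0\le k,m\le J,$$
for some $c>0$. A fixed bump function times suitable polynomials will do. Let $\beta:I\to[0,1]$ be continuous, zero outside $B$, and equal to one on their supports.

Fix $(S,\mathbf n,m)$ and $j_0\in S$. Let $\xi$ be uniform on the vectors in $\{-1,1\}^S$ whose product is one. Define a random admissible perturbation by
$$u_{j_0,n_{j_0}}=\pm\eta\,\xi_{j_0}q_m,\qquad u_{j,n_j}=\eta\,\xi_j\beta\quad(j\in S\setminus\{j_0\}),$$
with all other entries zero.

The product of the $\xi_j$ over any nonempty proper subset of $S$ has mean zero. The average of $\Phi(a+u)-\Phi(a)$ therefore vanishes at $(S^*,\mathbf n^*,m^*)$ unless $S^*\supseteq S$ and $\mathbf n^*$ extends $\mathbf n$. In that case it equals
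$$\pm\eta^{|S|}\int t^{m^*}q_m(t)\prod_{j\in S^*\setminus S}a_{j,n^*_j}(t)\,\nu(dt).$$

Let $e$ be the unit vector at $(S,\mathbf n,m)$. This average has the form $\pm c\eta^{|S|}(e+Qe)$, where $Qe$ is supported on indices with $|S^*|>|S|$. The norm $\|Qe\|_1$ is bounded in terms of $J$, $T$, $c$ and $\|a\|$ only. So $Q$ extends to a bounded operator on $\mathcal Y$ with $Q^J=0$, and $\mathrm{Id}+Q$ is invertible.

By convexity, $\mathcal K$ contains all the vectors $\pm c\eta^J(\mathrm{Id}+Q)e$. The closed convex hull of the signed unit vectors is the unit ball of $\ell^1$. Thus $\mathcal K$ contains the image of that ball under $c\eta^J(\mathrm{Id}+Q)$, which is a neighbourhood of $0$. ∎

**Lemma 4.** There is a dense $G_\delta$ set $\mathcal C\subset\mathcal X_+$ whose elements are complete, and pairwise complete under $\nu$ and under every $\nu_r$.

*Proof.* Arrays with finitely many nonzero functions are dense in $\mathcal X$. We impose two countable families of conditions for each item $j$.

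First, for a rational polynomial $\phi$ and $k\ge1$, require that $\phi$ be at distance less than $1/k$ from the span of $(a_{j,n})_{n\ge0}$. This condition is open. It is dense because a small multiple of $\phi$ can be put in an unused coordinate. Together these conditions make the span dense in $C(I)$, which gives completeness as in A.3.

Second, for $k\ge1$, require that no sequence $b$ satisfy
$$\|b\|_\infty\le1,\qquad\max_{n\le k}|b_n|\ge1/k,\qquad\sum_{n\ge0}b_na_{j,n}=0\text{ on }B.$$
The arrays that violate this form a closed set, by coordinatewise compactness of such $b$ and dominated convergence. The condition is dense: take an array supported on $n\le M$, with $M\ge k$, and perturb it so that $a_{j,0},\dots,a_{j,M}$ are linearly independent on $B$. Together these conditions say that no nonzero bounded sequence $b$ has $\sum_nb_na_{j,n}=0$ on $B$.

Let $\mathcal C$ be the subset of $\mathcal X_+$ on which all the conditions hold. Suppose that the kernel from $X_i$ to $X_j$ annihilates a measure, and define $\gamma$ and $b$ as in A.3. Completeness of $p_j$ shows that the continuous function $\sum_nb_na_{i,n}$ vanishes almost surely, hence on $B$. So $b=0$ and $\gamma=0$. ∎

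**The category argument.** By Lemma 3, the image under $\Phi$ or $\Phi_r$ of a nonempty open set is somewhere dense. Preimages of closed nowhere dense sets are thus closed and nowhere dense. Hence preimages of meagre sets are meagre.

Let $O_r$ be the interior of the closure of $\Phi_r(\mathcal X_+)$, and let $A_r=\Phi_r(\mathcal C)$. We claim that $O_r\setminus A_r$ is meagre. The set $A_r$ is analytic, and analytic subsets of a Polish space differ from open sets by meagre sets [18, Theorem 21.6]. If the claim failed, there would be a nonempty open $U\subseteq O_r$ with $A_r\cap U$ meagre. The open set $\Phi_r^{-1}(U)\cap\mathcal X_+$ is nonempty, so its intersection with $\mathcal C$ is not meagre. Yet $\Phi_r$ maps this intersection into $A_r\cap U$, a contradiction.

It follows that
$$\mathcal R=\mathcal C\setminus\bigcup_r\Phi^{-1}(O_r\setminus A_r)$$
is residual in $\mathcal X_+$.

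Fix $a\in\mathcal R$, and take $\eta\le 1$ so that the closed $\eta$-ball about $a$ lies in $\mathcal X_+$. By Lemma 3, $O_r$ contains a ball about $\Phi_r(a)$ whose radius does not depend on $r$. Weak convergence and continuity of the integrand give $\Phi_r(a)\to\Phi(a)$ in $\mathcal Y$. Hence $\Phi(a)\in O_r$ for all large $r$. By the definition of $\mathcal R$, we then have $\Phi(a)\in A_r$. That is, $\Phi(a)=\Phi_r(\tilde a)$ for some $\tilde a\in\mathcal C$. ∎

### A.6 Proofs of Theorem 4 and Proposition 2

A product of complete kernels is complete. Indeed, suppose that $\int\prod_iF_i(A_i\mid t_i)\,\lambda(dt)=0$ for all Borel sets $A_i$. Completeness lets us replace the factors, one at a time, by arbitrary indicators of $t_i$. Hence $\lambda=0$.

*Theorem 4.* Condition 2 gives two independent affine relations on $V$, so $J\ge K+1$. By Theorem 1, $V=\tilde V$.

Let $h_{j,n}$ be the unbiased estimators for item $j$ in the first model, with $h_{j,0}=1$. All products below are integrable in the first model by conditional independence. They are integrable in the second because the law of $X$ is the same. Put $\tilde f_{j,n}(t)=\int h_{j,n}(x)\tilde F_j(dx\mid t)$.

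Fix $j$, and write $\mu_j=\ell(\mu_{S_1})$ on $V$. In the first model, for every Borel set $A$,
$$\mathbb E\Big[\big(h_{j,n+1}(X_j)-h_{j,n}(X_j)\,\ell(X_{S_1})\big)1\{X_{S_2}\in A\}\Big]=0 .$$
This identity involves only $X$, so it holds in the second model. Completeness of the product kernel on $S_2$ gives
$$\tilde{\mathbb E}\big(\tilde f_{j,n+1}(\mu_j)-\mu_j\tilde f_{j,n}(\mu_j)\,\big|\,\mu_{S_2}\big)=0.$$
Since $\mu_j$ is a function of $\mu_{S_2}$, the conditioning can be dropped. By induction, $\tilde f_{j,n}(\mu_j)=\mu_j^n$ almost surely.

Thus $\mathbb E\prod_jh_{j,n_j}(X_j)$ equals the mixed moment $\mathbb E\prod_j\mu_j^{n_j}$ in both models. The two compactly supported laws of $\mu$ agree, and so do the designs.

Finally, consider the observable expectations of $1\{X_j\in A\}\prod_{i\in S_2}h_{i,n_i}(X_i)$. They show that $F_j(A\mid\mu_j)-\tilde F_j(A\mid\mu_j)$ is orthogonal to every polynomial in $\mu_{S_2}$. It is a bounded function of $\mu_{S_2}$, so it vanishes almost surely. Apply this to half-lines with rational endpoints. ∎

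*Proposition 2.* In each model let $\lambda=(\lambda_y)_{y\in\mathbb Q}$, where $\lambda_y=\mathbb P(X_2\le y\mid z)$. For a monomial $w$, choose $h_w$ with $\mathbb E(h_w(X_1)\mid z)=w(\lambda)$ in the first model, taking $h_1=1$. That model gives the observable identity
$$\mathbb E\Big[\big(h_{w\lambda_y}(X_1)-h_w(X_1)1\{X_2\le y\}\big)1\{X_3\in A\}\Big]=0 .$$
By completeness and induction on the degree, $\mathbb E(h_w(X_1)\mid z)=w(\lambda)$ holds in the second model too. Hence
$$\mathbb E[w(\lambda)1\{X_3\in A\}]=\mathbb E[h_w(X_1)1\{X_3\in A\}]$$
in both, and $(\lambda,X_3)$ has the same law in both.

By (H4), $\lambda$ is an injective Borel function of $z$, so conditioning on $\lambda$ is the same as conditioning on $z$. For a Borel set $E$, let $\alpha(\lambda)$ and $\tilde\alpha(\lambda)$ be the conditional probabilities of $\{X_1\in E\}$ in the two models. Equality of the observable laws gives $\mathbb E[(\alpha-\tilde\alpha)(\lambda)1\{X_3\in A\}]=0$ for all $A$. Completeness gives $\alpha=\tilde\alpha$ almost surely.

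The law of $X_2$ given $\lambda$ is specified by $\lambda$ itself, and $z=\mathbb E(X_1\mid\lambda)$. Together with (H2), this determines the joint law. ∎
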